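\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qp}{q_{\mathrm{pNML}}}

\begin{document}
\title{A Short Way to a Known Formula: The pNML for Linear Regression from the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear regression is a problem in which the universal learner for individual data has a closed form.
Bibas, Fogel and Feder showed that this learner, the Predictive Normalized Maximum Likelihood (pNML), is a widened Gaussian around the least squares prediction. They expressed its regret both by the leverage of the test vector and by the spectrum of the training data.
We obtain all of these formulas from one inner product with the normal equations.
No recursive least squares update or matrix inversion identity is needed.
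The argument is the same with and without a ridge penalty, and it holds for data of any rank, including the over-parameterized case.
We illustrate it by computing the exact regret of polynomial interpolation.
\end{abstract}

\section{Introduction} \label{sec:intro}
Least squares regression returns a prediction for every test vector, however little the training data say about it.
Bibas, Fogel and Feder \cite{BFF} used universal learning to measure how far such a prediction can be trusted, even when the parameters outnumber the samples.
This paper gives a simpler proof of their result.

We first recall the framework \cite{MF,FF}.
A learner sees a training set $z^N=\{(x_i,y_i)\}_{i=1}^N$ and a test vector $x$, and outputs a density $q$ for the label $y$.
In the individual setting these data are arbitrary.
The learner is compared with a ``genie'' that sees $y$ and fits a model $p_{\hat\theta}$ from a given class to all $N+1$ samples, so that $\hat\theta=\hat\theta(z^N,x,y)$.
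The regret is $\log [p_{\hat\theta}(y|x)/q(y)]$.
The Predictive Normalized Maximum Likelihood (pNML) learner is
\begin{equation} \label{eq:pnml}
\qp(y|x;z^N)=\frac{p_{\hat\theta}(y|x)}{K}, \qquad
K=\int_{\R} p_{\hat\theta}(y|x)\,dy,
\end{equation}
where $\hat\theta$ varies with $y$ inside the integral.

If $K<\infty$, the regret of this learner is $\Gamma=\log K$ at every label.
By Shtarkov's argument \cite{Shtarkov} this is the minmax value: a learner whose regret never exceeds $c$ satisfies $p_{\hat\theta}(y|x)\le e^c q(y)$, and integration gives $K\le e^c$.
In particular, if $K=\infty$ then no learner has bounded regret.

The main result of \cite{BFF} evaluates \eqref{eq:pnml} for least squares and ridge regression, and it has three parts.
The pNML is a Gaussian centered at the Empirical Risk Minimization (ERM) prediction.
Its regret is determined by the leverage of $x$.
The regret is also determined by the projections of $x$ on the eigenvectors of the training correlation matrix, weighted by the inverse eigenvalues.
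These statements are \eqref{eq:gaussian}, \eqref{eq:leverage} and \eqref{eq:spectral} below.

Our contribution is to derive all three from one line, \eqref{eq:key}.
Earlier derivations solve for the genie's parameters as a function of the label, and must then relate the inverses of two correlation matrices, one with the test sample and one without it.
We leave the parameters unsolved and write the label as a function of the genie's residual.
This function is affine, and its slope is $K$.
The leverage formula is the same line for one particular choice of labels, and the spectral formula is the slope written in an eigenbasis.

Section \ref{sec:related} reviews earlier proofs and Section \ref{sec:def} fixes the notation.
The main argument is in Section \ref{sec:eval}.
Sections \ref{sec:reg} and \ref{sec:space} read off the regularized learner and the learnable space.
Section \ref{sec:example} gives an example and Section \ref{sec:conc} concludes.

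\section{Related Works} \label{sec:related}
We describe the known derivations and the classical ideas on which ours rests.

\textbf{The pNML for Regression.}
The proof in \cite{BFF} quotes the Recursive Least Squares (RLS) update to obtain the leverage formula.
It then reaches the spectral formula through a singular value decomposition and the matrix inversion (Sherman--Morrison) lemma.
Bibas and Feder \cite{BF21,BF22} start from a form of RLS in which that lemma has already been applied, so the quoted update carries the work.
Mourtada and Ga\"{\i}ffas \cite[Theorem 4]{MG} give a self-contained derivation for their Sample Minmax Predictor, which equals the pNML when there is no penalty.
They expand the explicit solution for $N+1$ samples, and simplify the resulting mean and variance with a separate matrix lemma \cite[Lemma 3]{MG}.
The proof below needs neither the update nor such a lemma.
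For the earlier, sequential form of the pNML see \cite{RR}.

\textbf{Leave-One-Out Residuals.}
The identity \eqref{eq:key} itself is classical. It is a form of the relation between ordinary and leave-one-out residuals that underlies the PRESS statistic \cite{Allen}.
The usual proof is by the inversion lemma; see for example \cite{MVZ}, which also treats singular data.
The argument of Golub, Heath and Wahba \cite{GHW}, presented in \cite{Hastie}, avoids the lemma by replacing the omitted label with its prediction.
It yields the leverage form, and a further step is needed to pass to the training matrix alone.
The device that we use, subtracting the optimality conditions with and without one sample, is also known. El Karoui et al.\ \cite{EK} use it to approximate residuals in robust regression.
What we add is the observation that this subtraction suffices for the whole theorem of \cite{BFF}, including the equality of its two regret formulas.

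\section{Linear Regression: Formal Problem Definition} \label{sec:def}
Let $x_1,\dots,x_N,x\in\R^M$ and $y_1,\dots,y_N\in\R$ be arbitrary, with $M,N\ge1$.
For a fixed $\sigma>0$, the hypothesis class consists of the densities
\begin{equation}
p_\theta(y|x)=\varphi(y-x^T\theta), \qquad
\varphi(r)=\frac{e^{-r^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}},
\end{equation}
with $\theta\in\R^M$. Fix $\lambda\ge0$ and let
\begin{equation}
L(\theta)=\sum_{i=1}^N (y_i-x_i^T\theta)^2+\lambda|\theta|^2 .
\end{equation}
The case $\lambda=0$ is least squares and $\lambda>0$ is ridge regression.
The ERM and the genie choose, respectively,
\begin{equation} \label{eq:fits}
\begin{split}
\theta_N&\in\arg\min_\theta L(\theta),\\
\hat\theta&\in\arg\min_\theta\left[L(\theta)+(y-x^T\theta)^2\right].
\end{split}
\end{equation}
Both are linear least squares problems, so minimizers exist. If there are several, any of them may be chosen.
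Denote the ERM prediction and the genie's residual by
\begin{equation}
\hat y=x^T\theta_N, \qquad r=y-x^T\hat\theta .
\end{equation}
Since $p_{\hat\theta}(y|x)=\varphi(r)$, evaluating \eqref{eq:pnml} requires only the relation between the two numbers $y$ and $r$.

\section{pNML Evaluation} \label{sec:eval}
Let $S=\sum_{i=1}^N x_ix_i^T+\lambda I$ and $b=\sum_{i=1}^N y_ix_i$.
The matrix $S$ is symmetric and positive semidefinite.
Setting the gradients in \eqref{eq:fits} to zero gives the normal equations $S\theta_N=b$ and $S\hat\theta=b+rx$. Their difference is
\begin{equation} \label{eq:diff}
S(\hat\theta-\theta_N)=rx .
\end{equation}

Suppose first that $x=Sv$ for some $v$, as is always the case when $S$ is invertible.
The inner product of \eqref{eq:diff} with $v$ is $x^T\hat\theta-\hat y=r\,v^Tx$. Adding $r$ to both sides,
\begin{equation} \label{eq:key}
\boxed{\;y-\hat y=(1+v^Tx)\,r.\;}
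\end{equation}
The slope $1+v^Tx=1+v^TSv$ is at least $1$ and does not depend on any label.
Changing the variable in \eqref{eq:pnml} from $y$ to $r$ therefore gives
\begin{equation} \label{eq:K}
K=(1+v^Tx)\int_{\R}\varphi(r)\,dr=1+v^Tx .
\end{equation}
Hence $r=(y-\hat y)/K$, and the pNML is the Gaussian with mean $\hat y$ and standard deviation $K\sigma$:
\begin{equation} \label{eq:gaussian}
\qp(y|x;z^N)=\frac1K\,\varphi\!\left(\frac{y-\hat y}{K}\right).
\end{equation}

If $x$ is not in the range of $S$, then by symmetry of $S$ some $u$ has $Su=0$ and $u^Tx\ne0$.
The inner product of \eqref{eq:diff} with $u$ gives $r=0$ for every $y$. Thus $K=\infty$ and the pNML does not exist.

In both cases $K$ does not depend on the labels, so we may compute it with $y_1=\dots=y_N=0$, $\theta_N=0$ and $y=1$.
Then $K=1/r$, by \eqref{eq:key} in the first case and with $1/0=\infty$ in the second.
For these labels \eqref{eq:diff} reads $(XX^T+\lambda I)\hat\theta=x$, where $X=[x_1\ \cdots\ x_N\ x]$.
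Whenever this matrix is invertible, $x^T\hat\theta$ is therefore the leverage $h$ of the test vector, $r=1-h$, and
\begin{equation} \label{eq:leverage}
\Gamma=\log\frac1{1-h}, \qquad h=x^T(XX^T+\lambda I)^{-1}x .
\end{equation}

\section{pNML with Regularization} \label{sec:reg}
The regularized case needs no further argument.
For $\lambda>0$ both $S$ and $XX^T+\lambda I$ are positive definite, so $K$ is finite for every test vector.
Substituting $1/K=1-h$ in \eqref{eq:gaussian} gives the learner in the form stated in \cite{BFF}:
\begin{multline} \label{eq:ridge}
\qp(y|x;z^N)\\
=\frac{1-h}{\sqrt{2\pi\sigma^2}}
\exp\left\{-\frac{(1-h)^2}{2\sigma^2}(y-\hat y)^2\right\}.
\end{multline}

Here, as in the calculation of \cite{BFF}, one value of $\lambda$ serves all test labels.
That paper motivates the penalty by a constraint $|\theta|\le A$, but under such a constraint the Lagrange multiplier depends on $y$, as noted in \cite{BF21}.
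The constrained learner is in fact different from \eqref{eq:ridge} for every $x\ne0$ and every $\lambda>0$.
Its fitted value $x^T\hat\theta$ is bounded, so its log-density is asymptotic to $-y^2/(2\sigma^2)$ as $y\to\infty$, whereas \eqref{eq:ridge} gives $-y^2/(2K^2\sigma^2)$ with $K>1$.
The theorem is thus a statement about a fixed penalty.

\section{Learnable Space} \label{sec:space}
To see which test vectors have small regret, we write $v$ in coordinates.
Let $u_1,\dots,u_M$ be orthonormal eigenvectors of the empirical correlation matrix $\frac1N\sum_{i=1}^N x_ix_i^T$, with eigenvalues $\eta_1,\dots,\eta_M$.
The equation $Sv=x$ says that $(N\eta_j+\lambda)\,v^Tu_j=x^Tu_j$ for each $j$.
Since $v^Tx=\sum_j (v^Tu_j)(x^Tu_j)$, formula \eqref{eq:K} becomes
\begin{equation} \label{eq:spectral}
\Gamma=\log\left(1+\frac1N\sum_{j=1}^M\frac{(x^Tu_j)^2}{\eta_j+\lambda/N}\right).
\end{equation}
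Here $0/0$ is read as $0$, and $c/0$ as $\infty$ for $c>0$.
An infinite term occurs exactly when $Sv=x$ has no solution, so \eqref{eq:spectral} holds in all cases.
With $\lambda=0$ it is the final regret formula of \cite{BFF}, and the proof is complete.

The conclusion about over-parameterized models follows directly.
For $\tau>0$, let $x_\tau$ be the projection of $x$ on the span of the eigenvectors with $\eta_j<\tau$.
Splitting the sum at $\tau$, with the same conventions,
\begin{equation}
\Gamma\le\log\left(1+\frac{|x|^2}{N\tau}+\frac{|x_\tau|^2}{\lambda}\right).
\end{equation}
The regret is small when $|x|^2\ll N\tau$ and $|x_\tau|^2\ll\lambda$, however large $M$ is.

\section{Example} \label{sec:example}
The simulations in \cite{BFF} fit polynomials, with feature vector $x=(1,t,\dots,t^{M-1})^T$ at the point $t$.
For interpolation the regret can be found by hand.

Take distinct training points $t_1,\dots,t_N$, with $M=N$ and $\lambda=0$.
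The vectors $x_i$ form a basis, and $x=\sum_i\ell_i(t)x_i$, where $\ell_i$ are the Lagrange polynomials of the training points.
Comparing this with $x=Sv=\sum_i(v^Tx_i)x_i$ gives $v^Tx_i=\ell_i(t)$. By \eqref{eq:K},
\begin{equation}
K=1+\sum_{i=1}^N\ell_i(t)^2 .
\end{equation}
For the training points $-1,0,1$ this is $K=2+\frac32t^2(t^2-1)$.
The regret is at most $\log2$ on $[-1,1]$ and rises to $\log20$ at $t=2$.

Now let $M>N$, so that the feature vectors of any $N+1$ distinct points are linearly independent.
With $\lambda=0$, the same comparison gives $K=2$ at the training points, while $K=\infty$ everywhere else.
By \eqref{eq:spectral}, any $\lambda>0$ makes the regret finite for all $t$ and keeps it at most $\log2$ at the training points, whatever the degree.

\section{Conclusions} \label{sec:conc}
The pNML for linear regression is determined by one affine relation between the test label and the genie's residual, and this relation follows from the normal equations by a single inner product.
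Its intercept is the ERM prediction and its slope is the normalization factor.
This explains why the same number $K$ gives both the widening of the Gaussian and the regret.
The leverage and spectral formulas of \cite{BFF} are two ways of evaluating that slope.

\end{document}
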